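# EKELAND'S PRINCIPLE FOR CYCLES: LIPSCHITZ BIFUNCTIONS WITHOUT THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium version of Ekeland's variational principle fails without the triangle inequality. We show that a variational principle survives when the point is replaced by a finite cycle. Let $f$ be a Lipschitz bifunction, bounded below, on a complete metric space. For an open and dense set of bounded Lipschitz functions $g$, the mean of $f(x,y)+g(x)$ along cycles attains its infimum over cycles of all lengths. No compactness, convexity or bound on the dimension is needed, but Hölder continuity of $f$ does not suffice. As a consequence, Contreras' theorem on generically periodic ground states holds for the full shift over any bounded complete metric alphabet. For a continuous semiconcave bifunction on a closed manifold of any dimension, the infimum is attained for a $C^2$-dense set of $g$. This is a discrete-time form of Mañé's density conjecture in the $C^2$ topology.

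2020 *Mathematics Subject Classification*: 58E30, 49J40, 37J51.

*Key words and phrases*: Equilibrium problem, Ekeland's variational principle, Complete metric spaces, Cycles, Ergodic optimization.

## 1. Introduction

Given a nonempty set $D$ and $f:D\times D\to\mathbb R$, the equilibrium problem asks for $\bar x\in D$ such that

$$\text{(EP)}\qquad f(\bar x,y)\ge 0,\quad \forall y\in D.$$

Oettli and Théra [13] and Bianchi et al. [2] approached (EP) through Ekeland's principle [9], which requires no convexity. Amini-Harandi et al. [1] obtained approximate solutions in complete metric spaces, with closedness of certain level sets in place of semicontinuity. These results rest on the triangle inequality

$$f(x,z)\le f(x,y)+f(y,z).\tag{1.1}$$

Castellani and Giuli [4] weakened (1.1) to cyclic antimonotonicity, which says that the sum of $f$ along every cycle is nonnegative. Other metric existence results, such as those of Conger et al. [5], assume a form of convexity.

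Example 2.2 of [1] shows that (1.1) cannot simply be omitted. There $f(x,y)=-\frac13\sqrt{|x-y|}$ on $[0,1]$. If $f(x,y)$ is the cost of moving from $x$ to $y$, it always pays to leave the current point. There is nevertheless a best long-run behaviour, namely to alternate between $0$ and $1$. This suggests asking whether Ekeland's principle holds for general bifunctions with a finite cycle in place of a point. The difficulty is that the space of cycles is not complete. Better and better cycles may grow longer and converge to a measure with infinite support.

In Section 2, we give a positive answer in every complete metric space, for a class of bifunctions containing all Lipschitz bifunctions that are bounded below. An example shows that the Lipschitz modulus is sharp. In Section 3, we treat continuous semiconcave bifunctions on closed manifolds, with perturbations that are small in $C^2$.

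The closest earlier work is in ergodic optimization. Following a conjecture of Yuan and Hunt [15], Contreras [6] proved that, for an expanding map of a compact space, a generic Lipschitz function is minimized by a periodic orbit. Huang et al. [11] simplified and extended his proof. From these papers we take the plan of approximating the optimum faster than any power of the period and then adding a distance function. There the fast approximation comes from hyperbolicity and entropy estimates, going back to Bressaud and Quas [3]. Neither tool is available here. Our main new step, Lemma 2.2, produces the fast approximation by repeated perturbation alone.

The analogous question for Lagrangian flows goes back to Mañé [12]. Density was proved in the $C^1$ topology by Figalli and Rifford [10], and in the $C^2$ topology on surfaces by Contreras [7]. Our $C^2$ result holds in all dimensions, but it concerns discrete time, and we make no claim about flows.

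## 2. Existence Results for Equilibrium Cycles on Closed Sets

Throughout, $D$ is a nonempty closed subset of a complete metric space $(M,d)$. A *cycle* of length $|\gamma|=n\ge1$ is a tuple $\gamma=(x_1,\dots,x_n)\in D^n$, with the convention $x_{n+1}=x_1$. For $h:D\times D\to\mathbb R$ and $g:D\to\mathbb R$, put

$$h(\gamma)=\sum_{i=1}^n h(x_i,x_{i+1}),\qquad g(\gamma)=\sum_{i=1}^n g(x_i),\qquad m(h)=\inf_\gamma\frac{h(\gamma)}{|\gamma|}.$$

We write $h+g$ for the bifunction $h(x,y)+g(x)$. If $m(h)>-\infty$, the *excess* of $\gamma$ is

$$\delta_h(\gamma)=h(\gamma)-m(h)|\gamma|\ge0.$$

In that case $|m(h+g)-m(h)|\le\sup|g|$ for bounded $g$.

**Definition 2.1.** A cycle $\bar\gamma$ is an *equilibrium cycle* of $h$ if

$$\frac{h(\gamma)}{|\gamma|}-\frac{h(\bar\gamma)}{|\bar\gamma|}\ge0\quad\text{for every cycle }\gamma\text{ of every length.}$$

Let $\operatorname{Lip}(D)$ be the Banach space of bounded Lipschitz functions on $D$, normed by $\|g\|=\sup|g|+\operatorname{lip}(g)$, where $\operatorname{lip}(g)$ is the Lipschitz constant.

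**Theorem 2.1.** *Let $f:D\times D\to\mathbb R$ satisfy the following conditions:*

(i) *$x\mapsto f(x,x)$ is lower semicontinuous;*

(ii) *there is $L\ge1$ such that, for all $x,x',y,y'\in D$,*
$$f(x,y')+f(x',y)\le f(x,y)+f(x',y')+L\min\{d(x,x'),d(y,y')\};$$

(iii) *$m(f)>-\infty$.*

*Then there is an open dense set $\mathcal O\subset\operatorname{Lip}(D)$ with the following property. For each $g\in\mathcal O$ there are a cycle $\bar\gamma$ and $\eta>0$ such that $\bar\gamma$ is an equilibrium cycle of $f+g+u$ whenever $\|u\|\le\eta$.*

Every Lipschitz bifunction that is bounded below satisfies (i)–(iii). So does $f(x,y)=\phi(x)$, if $\phi$ is lower semicontinuous and bounded below.

The proof uses three lemmas. Since they are needed again in Section 3, we prove them under general conditions (A), (B) and (C). The first two are as follows.

(A) $m(f)>-\infty$, and $\gamma\mapsto f(\gamma)$ is lower semicontinuous on $D^n$ for every $n$.

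(B) $G$ is a Banach space of continuous functions on $D$ with $\sup|g|\le\|g\|$. There is $c\ge1$ such that each nonempty finite $S\subset D$ is assigned a function $w_S\in G$ with
$$\|w_S\|\le c,\qquad w_S=0\ \text{ on }S,\qquad w_S\ge\min\{d(\cdot,S),1\}^2.$$

To state the third condition, we describe how cycles are cut. For each $S$ and each $x\in D$, fix a point of $S$ nearest to $x$, called the *label* of $x$. Let $\Gamma=(y_1,\dots,y_N)$ be a cycle. Give the index $t$ the label of $y_t$, and let $\sigma(t)=t+1 \pmod N$. The orbits of the permutation $\sigma$ are called *blocks*. Initially there is one block.

A *cut* at two distinct indices $s,t$ of the same block exchanges the values $\sigma(s)$ and $\sigma(t)$. It splits that block in two. One part is the arc from the old $\sigma(s)$ to $t$, and the other contains $s$. The cut is *admissible* if $s,t$ have the same label and $w_S(y_s),w_S(y_t)<1$. Its *price* is $w_S(y_s)+w_S(y_t)$.

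(C) For every $R>0$ there is $L\ge1$ with the following property. Let $\|g\|\le R$, $h=f+g$, $0<\varepsilon\le1$ and $w=w_S$. For each cycle $\gamma$ there is a cycle $\Gamma$ of the same length such that $(h+\varepsilon w)(\Gamma)\le(h+\varepsilon w)(\gamma)$ and the following holds. After any sequence of admissible cuts of $\Gamma$, of total price $\Pi$, each resulting block $B$ can be assigned a cycle $Q_B$ of length $|B|$ so that
$$\sum_B h(Q_B)\le h(\Gamma)+L\Pi,\qquad \sum_B w(Q_B)\le w(\Gamma).\tag{2.1}$$

Given $r\in(0,1]$, call an index $t$ *near* if $w(y_t)<r$ and *far* otherwise. A block is *simple* if its near indices have distinct labels. Cutting repeatedly at near indices with equal labels makes all blocks simple, and each such cut has price less than $2r$. We also record an economical way to cut.

$(*)$ If $t_1,\dots,t_j$ lie in one block in this cyclic order, then the successive cuts $(t_{j-1},t_j),(t_{j-2},t_{j-1}),\dots,(t_1,t_2)$ put them in different blocks and use each index at most twice.

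Conditions (A)–(C) are assumed in Lemmas 2.1–2.3. The first lemma follows the Baire category method of Deville, Godefroy and Zizler [8].

**Lemma 2.1.** *For all $g$ in a residual subset of $G$, the function $\gamma\mapsto(f+g)(\gamma)$ attains its infimum on $D^n$ for every $n$.*

*Proof.* Denote this infimum by $I_n(g)$. It is finite by (A). For $0<\rho<1$, let $U_{n,\rho}$ consist of those $g$ for which there are $\theta>0$ and a finite set $S$ such that every $\gamma\in D^n$ with $(f+g)(\gamma)<I_n(g)+\theta$ has all its points within $\rho$ of $S$.

The set $U_{n,\rho}$ is open, because the pair $(\theta/2,S)$ works for every function within $\theta/(4n)$ of $g$. To see that it is dense, take $g\in G$ and $\varepsilon>0$. Choose $\gamma_0\in D^n$ with $(f+g)(\gamma_0)<I_n(g)+\varepsilon\rho^2/2$. Let $S$ be its set of points and put $g'=g+\varepsilon w_S$, so that $I_n(g')\le(f+g)(\gamma_0)$. If $(f+g')(\gamma)<I_n(g')+\varepsilon\rho^2/2$, then $w_S(\gamma)<\rho^2$. Hence $g'\in U_{n,\rho}$.

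If $g\in U_{n,1/k}$ for all $n\ge1$ and $k\ge2$, every minimizing sequence in $D^n$ is totally bounded. Completeness and (A) give a minimizer. ∎

**Lemma 2.2.** *For all $g$ in a residual subset of $G$,*
$$\inf_\gamma|\gamma|^K\delta_{f+g}(\gamma)=0,\quad\forall K\in\mathbb N.$$

*Proof.* **Step 1.** Let $\|g\|\le R$, $h=f+g$ and $0<\varepsilon\le1$, and take $L$ from (C). Suppose that $\gamma$ has length $n$ and point set $S$, and that $\delta_h(\gamma)\le en$ with $0<e\le\varepsilon/4$. Put $w=w_S$ and $h'=h+\varepsilon w$. We claim that some cycle $\gamma'$ satisfies

$$|\gamma'|\le2n,\qquad \delta_{h'}(\gamma')\le 33Le/\varepsilon.\tag{2.2}$$

Thus a bound on the *mean* excess becomes a bound on the *total* excess.

Since $w(\gamma)=0$, we have $m(h')\le m(h)+e$. Choose $0<\theta\le e/3$ with $6\theta n\le Le/\varepsilon$. Applying (C) to a cycle with small mean excess for $h'$, we obtain $\Gamma$, of length $N$, with $\delta_{h'}(\Gamma)\le\theta N$. Then

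$$\varepsilon w(\Gamma)=h'(\Gamma)-h(\Gamma)\le(m(h')+\theta-m(h))N\le 4eN/3.$$

Put $r=4e/\varepsilon\le1$. By the last inequality, at most $N/3$ indices are far.

Cut at near indices until all blocks are simple, and let $k$ be the number of blocks. Each block has at most $n$ near indices, so $N\le3kn/2$. There were $k-1$ cuts, so (2.1) gives

$$\sum_B\delta_{h'}(Q_B)\le\theta N+2Lrk\le k\Big(\frac{3\theta n}{2}+2Lr\Big).$$

As $N\le3kn/2$, at least $k/4$ blocks have at most $2n$ elements. All excesses are nonnegative, so one of these blocks satisfies

$$\delta_{h'}(Q_B)\le6\theta n+8Lr\le33Le/\varepsilon.$$

This proves (2.2).

**Step 2.** Fix $K\in\mathbb N$ and $\beta>0$, and let

$$V_{K,\beta}=\{g\in G:\ |\gamma|^K\delta_{f+g}(\gamma)<\beta\ \text{ for some cycle }\gamma\}.$$

This set is open, since $\delta_{f+g}(\gamma)$ is continuous in $g$. We show that it is dense.

Let $g_0\in G$ and $0<\tau\le1$. Put $J=K+1$, $\varepsilon=\tau/(Jc)$ and $R=\|g_0\|+1$. Take $L$ from (C) and put $b=33L/\varepsilon$. Choose $e_0>0$ so small that

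$$b^Je_0\le\varepsilon/4,\qquad 2^{J^2}b^Je_0<\beta,$$

and choose a cycle $\gamma_0$, of length $n_0$, with $\delta_{f+g_0}(\gamma_0)\le e_0n_0$.

Applying Step 1 $J$ times gives functions $g_j$ and cycles $\gamma_j$ of lengths $n_j$ such that

$$\|g_j-g_{j-1}\|\le\varepsilon c,\qquad n_j\le2n_{j-1},\qquad \delta_{f+g_j}(\gamma_j)\le e_jn_j,$$

where $e_j=be_{j-1}/n_j$. Each application is allowed, because $\|g_j\|\le R$ and $e_j\le b^je_0\le\varepsilon/4$. Since $n_J\le2^Jn_j$ for $1\le j\le J$, we get

$$n_J^K\,\delta_{f+g_J}(\gamma_J)\le e_Jn_J^J=b^Je_0\prod_{j=1}^J\frac{n_J}{n_j}\le2^{J^2}b^Je_0<\beta.$$

Hence $g_J\in V_{K,\beta}$ and $\|g_J-g_0\|\le\tau$. The intersection of the sets $V_{K,1/k}$ is the required residual set. ∎

**Lemma 2.3.** *Let $g$ satisfy the conclusions of Lemmas 2.1 and 2.2, and let $0<\varepsilon\le1$. Then some cycle, with point set $S$, is an equilibrium cycle of $f+g+\varepsilon w_S$. Consequently, the functions $g'\in G$ for which $f+g'$ has an equilibrium cycle are dense in $G$.*

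*Proof.* Put $h=f+g$ and $a_j=\min_{|\gamma|=j}\delta_h(\gamma)$. If some $a_j=0$, a cycle attaining it has the required property. So assume that all $a_j>0$.

Take $L$ from (C) with $R=\|g\|+1$, and put

$$\eta=\frac{\varepsilon}{20L},\qquad \Lambda=1+\frac{8L}{\varepsilon}.$$

Choose $K\in\mathbb N$ with $(1-\eta)^{-K}\ge\Lambda$. The positive sequence $j^Ka_j$ has infimum $0$. Hence there are arbitrarily large $n$ with $n^Ka_n\le j^Ka_j$ for all $j\le n$, and $a_n\to0$ along these $n$. Fix one with $\eta n\ge\Lambda$ and $4a_n\le\varepsilon$. Writing $\delta=a_n$, we have

$$a_j>\delta\quad(j<n),\qquad a_j\ge\Lambda\delta\quad(j\le(1-\eta)n).\tag{2.3}$$

Let $\bar\gamma$ have length $n$ and excess $\delta$. Its points are distinct. Otherwise it would split into two shorter cycles of total excess $\delta$, contrary to (2.3). Let $S$ be its point set, $w=w_S$ and $r=4\delta/\varepsilon\le1$.

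The mean of $h+\varepsilon w$ along $\bar\gamma$ is $m(h)+\delta/n$. It therefore suffices to prove that

$$\delta_h(\Gamma)+\varepsilon w(\Gamma)\ge N\delta/n\tag{2.4}$$

for each cycle $\Gamma=(y_1,\dots,y_N)$ provided by (C). We cut $\Gamma$ in two stages.

Define the *load* of $v\in S$ as the sum of $w(y_t)$ over the near indices $t$ with label $v$. Let $q=\lceil4\eta n\rceil\le5\eta n$, and let $V\subset S$ consist of $q$ points of smallest load. Their total load is at most $5\eta\,w(\Gamma)$.

In the first stage, apply $(*)$ for each $v\in V$ in turn, so that no block contains two near indices with label $v$. The total price $\Pi_1$ of these cuts satisfies

$$L\Pi_1\le10L\eta\,w(\Gamma)=\frac{\varepsilon}{2}w(\Gamma).$$

In the second stage, cut at near indices until all blocks are simple. If a first-stage block $P$ breaks into $k_P$ final blocks, this takes $k_P-1$ cuts.

For a final block $B$, let $F_B$ be its number of far indices, and put

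$$s(B)=a_{|B|}+2\delta F_B-|B|\delta/n.$$

Since $\frac\varepsilon2w(\Gamma)\ge\frac{\varepsilon r}{2}\sum_BF_B=2\delta\sum_BF_B$, inequality (2.1) yields

$$\delta_h(\Gamma)+\varepsilon w(\Gamma)-\frac{N\delta}{n}\ge\sum_P\Big(\sum_{B\subset P}s(B)-2Lr(k_P-1)\Big).\tag{2.5}$$

A simple block has $|B|\le n+F_B$, so

$$s(B)\ge a_{|B|}+\delta F_B-\delta.\tag{2.6}$$

It follows that $s(B)\ge0$. Indeed, either $F_B\ge1$, or $|B|\le n$ and $a_{|B|}\ge\delta$.

Suppose now that at most $q/2$ near indices of $B$ have labels in $V$. Then $B$ has at most $n-q/2\le(1-2\eta)n$ near indices. We distinguish two cases.

**Case 1.** $F_B\ge\eta n$. Then $\delta F_B\ge\Lambda\delta$.

**Case 2.** $F_B<\eta n$. Then $|B|\le(1-\eta)n$, so $a_{|B|}\ge\Lambda\delta$ by (2.3).

In both cases (2.6) gives $s(B)\ge(\Lambda-1)\delta=2Lr$.

Each $P$ has at most $q$ near indices with labels in $V$. Thus the last estimate applies to all but at most one of its $k_P$ final blocks. Every summand on the right of (2.5) is therefore nonnegative, which proves (2.4). The density assertion follows from Baire's theorem and $\|\varepsilon w_S\|\le\varepsilon c$. ∎

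*Proof of Theorem 2.1.* We first verify (A)–(C). Fix $z\in D$ and put

$$k(x,y)=f(x,y)-f(x,z)-f(z,y).$$

By (ii), $k$ is $L$-Lipschitz in each variable. Moreover,

$$f(\gamma)=\sum_if(x_i,x_i)+\sum_i\big(k(x_i,x_{i+1})-k(x_i,x_i)\big).$$

Thus (i) and (iii) give (A). Condition (B) holds with $G=\operatorname{Lip}(D)$, $w_S=\min\{d(\cdot,S),1\}$ and $c=2$.

For (C), take $\Gamma=\gamma$, and let $Q_B$ list the points $y_t$, $t\in B$, in the order given by $\sigma$. By (ii), an admissible cut at $s,t$ increases $\sum_jh(y_j,y_{\sigma(j)})$ by at most

$$Ld(y_s,y_t)\le L\big(w(y_s)+w(y_t)\big).$$

This proves (2.1), here for every cycle.

By Lemma 2.3, $h=f+g$ has an equilibrium cycle for a dense set of $g$. Fix such a $g$, and let $\bar\gamma$ be an equilibrium cycle of least length $n$. Its points are distinct, since otherwise it splits into two shorter cycles of excess $0$. Let $S$ be its point set, $w=w_S$ and $\varepsilon>0$. We show that $g+\varepsilon w$ has the property stated in the theorem. This suffices, because that property is open.

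The finitely many cycles in $S$ of length less than $n$ have positive excess. By (A), there are $\alpha>0$ and $r\in(0,1]$ such that $\delta_h(\gamma)\ge\alpha$ whenever $|\gamma|<n$ and all points of $\gamma$ are at distance less than $r$ from $S$.

Take any cycle $\Gamma$ of length $N$. Make all blocks simple by applying $(*)$ to the near indices of each label. Then

$$\sum_B\delta_h(Q_B)\le\delta_h(\Gamma)+2Lw(\Gamma).$$

Call a block *full* if it consists of exactly $n$ indices, all near. Any other block either has no far index, in which case $|B|<n$ and $\delta_h(Q_B)\ge\alpha$, or satisfies $|B|\le(n+1)F_B$. Hence the number $N'$ of indices outside full blocks satisfies

$$N'\le\frac n\alpha\big(\delta_h(\Gamma)+2Lw(\Gamma)\big)+\frac{n+1}{r}\,w(\Gamma).$$

Let $\|u\|\le\eta$ and $\bar u=u(\bar\gamma)/n$. A full block contains each label exactly once, so

$$u(\Gamma)-N\bar u\ge-\eta\,w(\Gamma)-2\eta N'.$$

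For $\eta$ small enough, independently of $\Gamma$, the right side is at least $-\delta_h(\Gamma)-\varepsilon w(\Gamma)$. Therefore

$$(h+\varepsilon w+u)(\Gamma)\ge N\big(m(h)+\bar u\big),$$

with equality for $\Gamma=\bar\gamma$. ∎

The next example shows that the linear bound in (ii) cannot be replaced by a Hölder bound, even on a compact space.

**Example 2.1.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Choose $r_k>0$, $k\ge0$, such that $r_{k+1}\le r_k/4$ and $\omega(r_k)\ge2^{k+3}r_k$. Let $D$ be the group of $2$-adic integers, with $d(x,y)=r_k$ when $2^k$ is the largest power of $2$ dividing $x-y$. Put

$$f(x,y)=\omega(d(x+1,y)).$$

Conditions (i) and (iii) hold. Since $\omega\circ d$ is a translation invariant ultrametric, (ii) holds with $2\omega(\min\{\cdot,\cdot\})$ in place of $L\min\{\cdot,\cdot\}$. We show that $f+g$ has no equilibrium cycle if $\operatorname{lip}(g)\le1$.

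Let $I$ be the mean of $g$ for the Haar measure. The cycles $(1,2,\dots,2^k)$ show that $m(f+g)\le I$. Let $E_k$ denote averaging over residue classes modulo $2^k$, and put $g_k=E_{k+1}g-E_kg$. Then $g-I=\sum_kg_k$ and $|g_k|\le r_k$.

Each $g_k$ has mean zero and depends only on the residue modulo $2^{k+1}$. Taking partial sums gives a function $u_k$ of that residue with $u_k(0)=0$, oscillation at most $2^{k+1}r_k$, and $u_k(x+1)-u_k(x)=g_k(x)$. Thus $u=\sum_ku_k$ satisfies $u(x+1)-u(x)=g(x)-I$. If $d(x,y)=r_j$, then

$$|u(x)-u(y)|\le\sum_{k\ge j}2^{k+1}r_k\le2^{j+2}r_j\le\tfrac12\omega(r_j).$$

For every cycle $\gamma$, it follows that

$$(f+g)(\gamma)-I|\gamma|=f(\gamma)+\sum_i\big(u(x_i+1)-u(x_{i+1})\big)\ge\tfrac12f(\gamma)>0,$$

because $x\mapsto x+1$ has no periodic point. So $m(f+g)$ is not attained.

We now derive two corollaries. The first gives Theorem 2.1 the form of [1, Theorem 2.1]. Write $\bar f(\gamma)=f(\gamma)/|\gamma|$, and let

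$$W(\gamma,\gamma')=\sup_{\operatorname{lip}(u)\le1}\Big(\frac{u(\gamma)}{|\gamma|}-\frac{u(\gamma')}{|\gamma'|}\Big)$$

be the Kantorovich distance between the empirical measures of two cycles. For cycles of length one, $W=d$.

**Corollary 2.1.** *Let $f$ satisfy* (i)–(iii)*, let $0<\lambda<\varepsilon$, and let $\gamma_0$ be a cycle with point set $S_0$. Then there is a cycle $\bar\gamma=(\bar x_1,\dots,\bar x_n)$ such that*

$$\begin{cases}\bar f(\bar\gamma)-\bar f(\gamma_0)+\dfrac{\lambda}{n}\displaystyle\sum_{i=1}^nd(\bar x_i,S_0)\le0,\\[2mm] \bar f(\gamma)-\bar f(\bar\gamma)+\varepsilon W(\bar\gamma,\gamma)\ge0\quad\text{for every cycle }\gamma.\end{cases}$$

*The second inequality is strict when $W(\bar\gamma,\gamma)>0$.*

*Proof.* The bifunction $h=f+\lambda d(\cdot,S_0)$ satisfies (i)–(iii). Put $s=\bar f(\gamma_0)-m(h)\ge0$. If $s=0$, take $g=0$ and $\bar\gamma=\gamma_0$. Otherwise, Theorem 2.1 gives $g$ with $\|g\|<\min\{s/2,\varepsilon-\lambda\}$ and an equilibrium cycle $\bar\gamma$ of $h+g$. In both cases

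$$h(\bar\gamma)/n\le m(h)+2\|g\|\le\bar f(\gamma_0),$$

which is the first inequality. The remaining assertions hold because $\bar\gamma$ is an equilibrium cycle of $h+g$ and $\operatorname{lip}(\lambda d(\cdot,S_0)+g)<\varepsilon$. ∎

**Remark 2.1.** If $f(x,y)=\phi(x)$, every point of $\bar\gamma$ minimizes $\phi+\lambda d(\cdot,S_0)+g$. So $\bar\gamma$ can be taken to be a single point, and we recover Ekeland's principle, with any $\lambda<\varepsilon$ in its first inequality. The choice $\phi=F(x_0,\cdot)$ then gives the equilibrium version for a bifunction $F$ that satisfies (1.1), vanishes on the diagonal, and has $F(x_0,\cdot)$ lower semicontinuous and bounded below.

The second corollary extends the conclusion of [6] to a class of systems that need not be compact or have finite entropy.

**Corollary 2.2.** *Let $D$ be bounded and let $T:D\to D$ be Lipschitz. Assume that there is $\kappa>0$ such that every cycle $(x_1,\dots,x_n)$ admits a cycle $(z_1,\dots,z_n)$ with $Tz_i=z_{i+1}$ for all $i$ and*

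$$\sum_id(x_i,z_i)\le\kappa\sum_id(Tx_i,x_{i+1}).\tag{2.7}$$

*Then, for all $\phi$ in an open dense subset of $\operatorname{Lip}(D)$, exactly one $T$-invariant Borel probability measure $\mu$ minimizes $\int\phi\,d\mu$, and it is carried by a periodic orbit.*

*Proof.* Given $\phi_0\in\operatorname{Lip}(D)$, choose $A>\kappa(\operatorname{lip}(\phi_0)+1)$ and apply Theorem 2.1 to

$$f(x,y)=\phi_0(x)+A\,d(Tx,y).$$

Take $g\in\mathcal O$ with $\|g\|<1$ as small as desired, with its cycle $\bar\gamma=(x_1,\dots,x_n)$ and radius $\eta$. Put $\phi=\phi_0+g$ and $E=\sum_id(Tx_i,x_{i+1})$. Comparing $\bar\gamma$ with the cycle in (2.7) gives $AE\le\kappa\operatorname{lip}(\phi)E$. Hence $E=0$, and $\bar\gamma$ is a periodic orbit. Let $\bar\mu$ be its empirical measure.

For $\|u\|\le\eta$ and $x\in D$, comparison with the cycle $(x,Tx,\dots,T^{N-1}x)$ gives

$$\sum_{i=0}^{N-1}(\phi+u)(T^ix)+A\operatorname{diam}D\ge N\int(\phi+u)\,d\bar\mu.$$

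Integrate against an invariant probability measure, divide by $N$, and let $N\to\infty$. This shows that $\bar\mu$ is minimizing for $\phi+u$.

If $\|u\|<\eta$ and $\mu$ is also minimizing for $\phi+u$, then $\int v\,d\mu\ge\int v\,d\bar\mu$ for all sufficiently small $v\in\operatorname{Lip}(D)$. Using both $v$ and $-v$, we get $\mu=\bar\mu$. ∎

**Example 2.2.** Let $(X,d_X)$ be any nonempty bounded complete metric space. Let $D=X^{\{0,1,\dots\}}$, with $d(x,y)=\sum_j2^{-j}d_X(x(j),y(j))$, and let $T$ be the shift. Given a cycle $(x_i)$, extended periodically, put $z_i=(x_i(0),x_{i+1}(0),\dots)$. Then $Tz_i=z_{i+1}$ and

$$2d(x_i,z_i)=d(Tx_i,z_{i+1})\le d(Tx_i,x_{i+1})+d(x_{i+1},z_{i+1}).$$

Summing over $i$ gives (2.7) with $\kappa=1$. For finite $X$, Corollary 2.2 is Contreras' theorem for the full shift. It applies equally when $X$ is a circle, an infinite discrete space, or the closed unit ball of a Banach space.

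## 3. Equilibrium Cycles on Compact Manifolds

We turn to smooth perturbations. In this section $D$ is a compact smooth manifold without boundary, embedded in $\mathbb R^\ell$ and given the Euclidean distance. A bifunction $f$ is *semiconcave with constant $H$* if, for each $z\in D\times D$, there is a vector $\xi$ tangent to $D\times D$ at $z$ such that

$$f(z')\le f(z)+\langle\xi,z'-z\rangle+H|z'-z|^2,\quad\forall z'\in D\times D.\tag{3.1}$$

This is the usual semiconcavity with linear modulus. By Taylor's formula, every $C^2$ function satisfies (3.1), with $H$ bounded by a fixed multiple of its $C^2$ norm.

**Theorem 3.1.** *Let $f:D\times D\to\mathbb R$ be continuous and semiconcave. Then the functions $g\in C^2(D)$ for which $f+g$ has an equilibrium cycle are dense in $C^2(D)$.*

*Proof.* By Lemma 2.3, it suffices to verify (A)–(C) for $G=C^2(D)$. Condition (A) follows from continuity and compactness.

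For (B), let $S\subset D$ be nonempty and finite, and put $\rho=d(\cdot,S)$. The regularized distance theorem [14, Chapter VI, Theorem 2] gives $\Delta\in C^\infty(\mathbb R^\ell\setminus S)$ with

$$c_1\rho\le\Delta\le c_2\rho,\qquad|\partial^\alpha\Delta|\le C_\alpha\rho^{1-|\alpha|},$$

where the positive constants do not depend on $S$. Thus $\Phi=\Delta^2/c_1^2$ satisfies $\Phi\ge\rho^2$ and $|\partial^\alpha\Phi|\le C\rho^{2-|\alpha|}$ for $|\alpha|\le2$.

Fix a smooth $\chi:\mathbb R^\ell\to[0,1]$, supported in the unit ball and equal to $1$ near $0$. Choose $\tau>0$ so that the closed balls of radius $\tau$ about the points of $S$ are disjoint. Put $w_S=0$ on $S$, and elsewhere

$$w_S(x)=\Phi(x)+\sum_{v\in S}\chi\Big(\frac{x-v}{\tau}\Big)\big(|x-v|^2-\Phi(x)\big).$$

This function equals $|x-v|^2$ near each $v\in S$, so it is smooth. At each point it is a convex combination of $\Phi$ and $\rho^2$, so $w_S\ge\rho^2$. Since $\rho\le\tau$ on the balls, Leibniz's rule gives $|\partial^\alpha w_S|\le C'\rho^{2-|\alpha|}$ for $|\alpha|\le2$, with $C'$ independent of $S$. As $D$ is bounded, (B) follows.

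For (C), let $\|g\|\le R$, $h=f+g$, $w=w_S$ and $h'=h+\varepsilon w$, where $0<\varepsilon\le1$. Then $h'$ is semiconcave with a constant $H$ depending only on $D$, $f$ and $R$. Given a cycle of length $N$, let $\Gamma=(y_t)$ minimize $h'$ on $D^N$. Adding (3.1) for $h'$ over the $N$ edges of $\Gamma$ gives

$$0\le h'(\Gamma')-h'(\Gamma)\le\sum_t\langle\zeta_t,y_t'-y_t\rangle+2H\sum_t|y_t'-y_t|^2\tag{3.2}$$

for all $\Gamma'=(y_t')\in D^N$, where $\zeta_t$ is tangent to $D$ at $y_t$. The right side is a smooth nonnegative function on $D^N$ that vanishes at $\Gamma$. Hence every $\zeta_t=0$.

Consider a sequence of admissible cuts with total price $\Pi$, and let $Z$ be the set of indices used. Let $y_t'$ be the label of $y_t$ for $t\in Z$, and let $y_t'=y_t$ otherwise. For $t\in Z$ we have $w(y_t)<1$, so $|y_t'-y_t|^2\le w(y_t)$. Also

$$w(\Gamma')=w(\Gamma)-\sum_{t\in Z}w(y_t)\le w(\Gamma).$$

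Therefore (3.2) gives

$$h(\Gamma')\le h(\Gamma)+(2H+1)\sum_{t\in Z}w(y_t)\le h(\Gamma)+(2H+1)\Pi.$$

In $\Gamma'$, each cut exchanges the successors of two equal points, so it does not change the total cost. The cycles $Q_B$ obtained by cutting $\Gamma'$ thus satisfy (2.1) with $L=2H+1$. This proves (C). ∎

**Remark 3.1.** Theorem 3.1 needs no twist condition and no hyperbolicity. It applies, for instance, to the Frenkel–Kontorova costs

$$f(x,y)=\min_{j\in\mathbb Z^k}\tfrac12|y-x+j-a|^2+U(x)$$

on the torus $\mathbb R^k/\mathbb Z^k$, for every $k$, every fixed $a\in\mathbb R^k$ and every $C^2$ potential $U$. After an arbitrarily $C^2$-small change of $U$, a configuration that is periodic on the torus has minimal mean energy. Unlike Theorem 2.1, the theorem asserts density only, and not openness.

## References

1. A. Amini-Harandi, Q. H. Ansari and A. P. Farajzadeh, Existence of equilibria in complete metric spaces, *Taiwanese J. Math.*, **16** (2012), 777-785.
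2. M. Bianchi, G. Kassay and R. Pini, Existence of equilibria via Ekeland's principle, *J. Math. Anal. Appl.*, **305** (2005), 502-512.
3. X. Bressaud and A. Quas, Rate of approximation of minimizing measures, *Nonlinearity*, **20** (2007), 845-853.
4. M. Castellani and M. Giuli, Ekeland's principle for cyclically antimonotone equilibrium problems, *Nonlinear Anal. Real World Appl.*, **32** (2016), 213-228.
5. L. Conger, F. Hoffmann and G. Savaré, Dissipative evolutions in metric spaces, arXiv:2609.20998.
6. G. Contreras, Ground states are generically a periodic orbit, *Invent. Math.*, **205** (2016), 383-412.
7. G. Contreras, Proof of the $C^2$ Mañé's conjecture on surfaces, preprint, 2024.
8. R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.*, **111** (1993), 197-212.
9. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.
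10. A. Figalli and L. Rifford, Closing Aubry sets I, *Comm. Pure Appl. Math.*, **68** (2015), 210-285.
11. W. Huang, Z. Lian, X. Ma, L. Xu and Y. Zhang, Ergodic optimization theory for a class of typical maps, arXiv:1904.01915.
12. R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems, *Nonlinearity*, **9** (1996), 273-310.
13. W. Oettli and M. Théra, Equivalents of Ekeland's principle, *Bull. Austral. Math. Soc.*, **48** (1993), 385-392.
14. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.
15. G. Yuan and B. R. Hunt, Optimal orbits of hyperbolic systems, *Nonlinearity*, **12** (1999), 1207-1224.
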